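# A Short Proof of Linear Convergence for Adaptive Sketching-based Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Lacotte and Pilanci on least-squares solvers that double their sketch size whenever a progress test fails. The theorem bounds the sketch size and the number of doublings, and it guarantees linear convergence at every iteration. We prove it in full generality, with a smaller constant, by induction on the number of doublings that remain. One spectral inequality covers all sketch sizes, and the base case and the inductive step each reduce to a chain of three inequalities. As a complement, we show that the form of the constant is unavoidable in general, and that the same induction gives a much better one for nested sketches.

## 1. Introduction

The problem of interest is the regularized quadratic minimization

$$
x^* := \operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(x):=\tfrac12 x^\top Hx-b^\top x\Big\},\qquad H:=A^\top A+\nu^2\Lambda,
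$$

with $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^d$, $\nu>0$ and $\Lambda\succeq I_d$ diagonal. A random matrix $S\in\mathbb R^{m\times n}$ provides a preconditioner

$$
H_S:=A^\top S^\top SA+\nu^2\Lambda
$$

for the iterative Hessian sketch (IHS) [4] or the preconditioned conjugate gradient method (PCG). The number of rows needed depends on the effective dimension of the problem, which is rarely available.

Lacotte and Pilanci [2] dealt with this for the IHS by monitoring a sketched Newton decrement and doubling $m$ when it decreases too slowly. In [1], they gave a scheme of this kind for any linearly convergent preconditioned first-order method and any random embedding. Its guarantee, [1, Theorem 4.1], is the main result of that paper. Related adaptive schemes have since been analyzed for the Newton sketch [3], for Nyström preconditioners [5, 6] and for CUR preconditioners [7]. These analyses concern different algorithms, and we know of no proof of [1, Theorem 4.1] other than the original. Our goal is to give a simpler one.

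### 1.1. Notations

We write $\|\cdot\|_2$ for the operator norm and $\preceq$ for the positive semidefinite order. We set

$$
C_S:=H^{-1/2}H_SH^{-1/2},\qquad \sigma_1:=\|A\|_2,\qquad \kappa:=\frac{\sigma_1^2+\nu^2}{\nu^2}.
$$

The error at $x$ and its computable substitute, the approximate Newton decrement, are

$$
e(x):=\tfrac12(x-x^*)^\top H(x-x^*)=\tfrac12\nabla f(x)^\top H^{-1}\nabla f(x),\qquad e_S(x):=\tfrac12\nabla f(x)^\top H_S^{-1}\nabla f(x).
$$

In [1] they are denoted by $\delta_x$ and $\widetilde\delta_x$. Here $\delta$ is always a failure probability.

### 1.2. Overview of our Contributions

**A proof by induction.** After a failed test, what remains of a run is a run of the same algorithm from a new point, with one doubling fewer to go. We therefore number the sketches backwards from the first one that is large enough. With this numbering, all we need from sketch number $k$ is

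$$
\|C_S-I_d\|_2\le 2^k\sqrt\rho ,
$$

where $\rho$ is the accuracy parameter of the method. An induction on $k$ then has to follow a run only until its first rejection. The whole argument consists of the elementary facts (2.1)–(2.3) and Section 3.1. It uses no result from [1].

**The cost of adaptivity.** Section 4 is not needed for the main theorem. It shows that a factor of order $\kappa$ can be lost at almost every doubling, and that this factor is paid only once if each sketch refines the previous one.

**Comparison to the original proof.** The proof in [1] first establishes three auxiliary statements: one for accurate sketches, one for inaccurate sketches, and one for ratios of decrements (Lemmas 2.1 and 2.2 and Corollary 2.5 there). It then introduces the random time at which the sketch size crosses its threshold, together with the sequence of earlier restart times. The period after the crossing is treated conditionally on that time being finite. The period before it is treated by multiplying condition number bounds over the restart intervals, and the two estimates are then joined.

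Our proof has no crossing time, no sequence of restart times and no conditioning. Runs that never reach the threshold, or that double several times at one iterate, need no separate argument. The factor $2^{K^2}$ of [1] also drops to $2^{K(K+1)/2}$, where $K$ is the bound on the number of doublings.

Several ingredients come from [1] and are rederived here: comparing $e$ with $e_S$, bounding $H_S$ from below by the regularizer, and taking a union bound over sketches. In particular, our base case is the calculation behind their Corollary 2.5. Our contribution is the single inequality above and the induction that replaces the analysis of the trajectory.

### 1.3. Open Questions

The lower bound in Section 4 uses an artificial method and embedding. We do not know whether the IHS or PCG with independent Gaussian sketches can lose a factor of order $\kappa$ at every restart.

## 2. Preliminaries

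The definitions in this section are those of [1].

### 2.1. Subspace Embedding Properties

A random embedding specifies a law for $S\in\mathbb R^{m\times n}$ for each sketch size $m$. For $\delta\in(0,1)$, its *critical sketch size* $m_\delta$, assumed finite, is the smallest number that is at least $1$ and satisfies

$$
\mathbb P\big(\|C_S-I_d\|_2\le\max\{\sqrt r,r\}\big)\ge1-\delta\qquad\text{for all } r>0 \text{ and } m\ge m_\delta/r. \tag{2.1}
$$

In [1], $m_\delta$ is defined as an infimum. The infimum is attained: apply the property with $r'>r$ and let $r'\downarrow r$.

### 2.2. Approximate Newton Decrement

Inversion reverses the order of positive definite matrices. Hence, for $\ell,u>0$,

$$
\ell H\preceq H_S\ \Longrightarrow\ \ell\, e_S\le e,\qquad\qquad H_S\preceq uH\ \Longrightarrow\ e\le u\,e_S. \tag{2.2}
$$

Since $A^\top A\preceq\sigma_1^2\Lambda$, we have $H\preceq\kappa\nu^2\Lambda\preceq\kappa H_S$. Therefore

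$$
e_S\le\kappa\, e\qquad\text{for every } S. \tag{2.3}
$$

### 2.3. Preconditioned First-order Methods

Given a preconditioner $P\succ0$ and a point $y_0$, a preconditioned first-order method $\{\psi_t\}$ generates iterates

$$
y_{t+1}=\psi_t(y_0,\dots,y_t;P)\in y_0+P^{-1}\operatorname{span}\{\nabla f(y_0),\dots,\nabla f(y_t)\}.
$$

**Condition 2.1** ($(\rho,\phi,\alpha)$-linear convergence). Let $\rho\in(0,1)$, $\phi=\phi(\rho)\ge0$ and $\alpha\ge0$. For every $y_0$ and every $S$ with $\|C_S-I_d\|_2\le\sqrt\rho$, the iterates with $P=H_S$ satisfy $e(y_t)\le\alpha\phi^te(y_0)$ for all $t\ge0$.

Taking $t=0$ shows that $\alpha\ge1$. We set

$$
c:=\alpha\,\frac{1+\sqrt\rho}{1-\sqrt\rho}\ \ge 1.
$$

## 3. Adaptive Sketch-size First-Order Methods

The following is Algorithm 4.1 of [1]. We clear the denominator in its test and omit the iteration budget, which only truncates the run.

> **Algorithm 3.1.** The inputs are a point $x_0$ and a sketch size $m_{\rm init}\ge1$. Set $t=I=0$, take a sketch $S$ with $m_{\rm init}$ rows, and repeat:
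>
> 1. Propose $x^+=\psi_{t-I}(x_I,\dots,x_t;H_S)$.
> 2. If $e_S(x^+)\le c\,\phi^{t+1-I}e_S(x_I)$, *accept*: set $x_{t+1}=x^+$ and increase $t$ by one.
> 3. Otherwise *reject*: set $I=t$ and replace $S$ by a new sketch with twice as many rows.

The possible sizes $m_{\rm init},2m_{\rm init},\dots$ are known in advance, so we regard all the sketches as drawn before the run starts. Sampling afresh, as in [1], corresponds to independent draws. We allow any joint law with the prescribed marginals.

Let $m_t$ be the sketch size at time $t$, and let $K_t$ be the number of rejections up to time $t$.

**Theorem 3.1.** *Let $\rho\in(0,1/4]$ and $\delta\in(0,1)$, and suppose that Condition 2.1 holds. Let*

$$
K:=\Big\lceil\Big(\log_2\frac{m_\delta}{\rho\, m_{\rm init}}\Big)_+\Big\rceil
$$

*be the least integer $K\ge0$ with $2^Km_{\rm init}\ge m_\delta/\rho$. With probability at least $1-(K+1)\delta$, Algorithm 3.1 satisfies, for all $t\ge0$ simultaneously,*

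$$
K_t\le K,\qquad m_t\le\max\Big\{m_{\rm init},\frac{2m_\delta}{\rho}\Big\},\qquad e(x_t)\le\alpha\,(c\kappa)^K\,2^{K(K+1)/2}\,\phi^t\,e(x_0).
$$

Theorem 4.1 of [1] is this statement for $\rho<1/4$, with $K$ called $K_{\max}$ and with $2^{K^2}$ in place of $2^{K(K+1)/2}$. It follows because $K(K+1)/2\le K^2$ for every integer $K\ge0$.

**Remark 3.2.** The event used in the proof does not depend on $b$, on $x_0$ or on the method. The hypothesis $\rho\le1/4$ serves only to bound $1+2^k\sqrt\rho$ by $2^k$. For any $\rho\in(0,1)$, the same proof gives the theorem with $\prod_{k=1}^K(1+2^k\sqrt\rho)$ in place of $2^{K(K+1)/2}$.

### 3.1. Proof of Theorem 3.1

Call the first $K+1$ sketches $S_K,S_{K-1},\dots,S_0$, in order of use. Then $S_k$ has $2^{K-k}m_{\rm init}\ge m_\delta/(2^k\rho)$ rows. Apply (2.1) with $r=2^k\rho$, for which $\max\{\sqrt r,r\}\le2^k\sqrt\rho$. By a union bound, with probability at least $1-(K+1)\delta$,

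$$
\|C_{S_k}-I_d\|_2\le2^k\sqrt\rho\qquad\text{for } k=0,\dots,K. \tag{3.1}
$$

Fix sketches satisfying (3.1), and set $B_0:=\alpha$ and $B_k:=2^kc\kappa B_{k-1}$. We prove the following by induction on $k$.

> *A run started with the sketch $S_k$, from any point $x_0$, rejects at most $k$ times and satisfies $e(x_t)\le B_k\phi^te(x_0)$ for all $t\ge0$.*

*Base case.* Let $S=S_0$, and let $y_t$ be the iterates of the method with preconditioner $H_S$ from $y_0=x_0$. By (3.1), (2.2) and Condition 2.1,

$$
e_S(y_t)\le\frac{e(y_t)}{1-\sqrt\rho}\le\frac{\alpha\phi^te(y_0)}{1-\sqrt\rho}\le c\,\phi^te_S(y_0).
$$

So every proposal is accepted, $x_t=y_t$, and the claim is Condition 2.1.

*Inductive step.* Let $S=S_k$ with $k\ge1$. By (3.1) and $\sqrt\rho\le1/2$, we have $H_S\preceq(1+2^{k-1})H\preceq2^kH$. Until the first rejection, (2.2), the acceptance test and (2.3) give, in this order,

$$
e(x_t)\le2^ke_S(x_t)\le2^kc\,\phi^te_S(x_0)\le2^kc\kappa\,\phi^te(x_0). \tag{3.2}
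$$

This includes $t=0$ because $c\ge1$. Since $B_{k-1}\ge1$, these iterates satisfy the claimed bound.

If there is a first rejection, say at the iterate $x_\tau$ with $\tau\ge0$, then what follows is a run started with $S_{k-1}$ from $x_\tau$. By the induction hypothesis it rejects at most $k-1$ times. Using (3.2) at time $\tau$, it also satisfies

$$
e(x_t)\le B_{k-1}\phi^{t-\tau}e(x_\tau)\le B_k\phi^te(x_0)\qquad\text{for } t\ge\tau.
$$

This completes the induction.

Now take $k=K$. We have $B_K=\alpha(c\kappa)^K2^{K(K+1)/2}$. The sketch size never exceeds $2^Km_{\rm init}$, which equals $m_{\rm init}$ if $K=0$ and is otherwise less than $2m_\delta/\rho$, by minimality of $K$. ∎

## 4. The Cost of Adaptivity

For fixed $\rho$, $\alpha$ and $\phi<1$, Theorem 3.1 gives relative error $\varepsilon$ after $\mathcal O(\log(1/\varepsilon)+K\log\kappa+K^2)$ iterations. One might hope for an even shorter argument that avoids the loss $2^k\kappa$ in (3.2). The next result shows that, at this level of generality, the loss is real at all but the last two doublings.

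**Proposition 4.1.** *Let $K\ge3$ be an integer and let $\kappa\ge8$. There is an instance of Theorem 3.1 with these values, with $\rho=\phi=1/8$ and $\alpha=m_{\rm init}=1$, such that at time $t=2(K-2)$, with probability one,*

$$
e(x_t)\ge(\kappa/4)^{K-2}\,2^{(K-2)(K-3)/2}\,\phi^t\,e(x_0)>0.
$$

The example exploits the fact that a new sketch can forget a direction captured by the previous one. Say that the sketches are *nested* if each sketch $S$ and its successor $S'$ satisfy $S^\top S\preceq2S'^\top S'$. The usual embeddings can be sampled in this way without changing their marginal laws.

- For Gaussian or sub-Gaussian embeddings, append an independent copy of $S$ and divide the result by $\sqrt2$.
- For the subsampled randomized Hadamard transform with $2m\le n$, keep the signs and the selected rows, select $m$ further rows, and rescale.
- For the sparse embedding with one nonzero entry per column, move each entry from its row $i$ to row $i$ or $i+m$ according to an independent fair coin. Then $S=[\,I_m\ \ I_m\,]S'$.

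Such constructions are known. They are used to enlarge Nyström sketches [5, 6] and to build sequences of sketched gradients or subproblems [8, 9]. An error bound with a single factor $\kappa$ also appears in [2], for an algorithm specific to the IHS with a different test. For Algorithm 3.1, nesting has the following effect.

**Theorem 4.2.** *Let $\rho\in(0,1)$, assume Condition 2.1, and suppose that the sketches are nested. With probability at least $1-\delta$, the bounds of Theorem 3.1 on $K_t$ and $m_t$ hold, and*

$$
e(x_t)\le2\alpha\kappa\,(2c)^K\phi^t\,e(x_0)\qquad\text{for all } t\ge0.
$$

The iteration bound thus becomes $\mathcal O(\log(1/\varepsilon)+\log\kappa+K)$.

### 4.1. Proofs of Results in Section 4

#### 4.1.1. Proof of Proposition 4.1

Take $n=d=2$, $b=0$, $\Lambda=I_2$, $\nu^2=1/\kappa$ and $A=\sqrt{1-1/\kappa}\,I_2$. Then $H=I_2$ and $\nabla f(x)=x$. Appending zero rows to $A$ would make $n$ as large as desired.

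*The embedding.* Let $M=2^{K-3}$. We choose the sketches deterministically. For $m>M$, take $S$ with $S^\top S=I_2$. For $m\le M$, take $S$ with a single nonzero entry, such that $H_S$ is diagonal with entries $1/\kappa$ and $u=1+M/m$. Put $1/\kappa$ first if $\lfloor\log_2m\rfloor$ is even, and second otherwise. Call the preconditioners with $m\le M$ *exceptional*.

The norm $\|C_S-I_2\|_2$ equals $M/m\ge1$ for $m\le M$, and $0$ for $m>M$. Hence $m_\delta=M$ and $\log_2(m_\delta/\rho)=K$.

*The method.* By default, use $y_{t+1}=y_t-(1-\rho)P^{-1}y_t$. If $\|P-I_2\|_2\le\sqrt\rho$, then $\|I_2-(1-\rho)P^{-1}\|_2\le\sqrt\rho$. So Condition 2.1 holds with $\alpha=1$ and $\phi=\rho$, whatever the method does for exceptional $P$.

For exceptional $P$, order the coordinates so that $P=H_S=\operatorname{diag}(1/\kappa,u)$. If $y_0=(p,q)$ with $|p|\ge|q|>0$, replace the default iterates by

$$
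y_1=y_0-\kappa^{-1}P^{-1}y_0=\Big(0,\ \big(1-\tfrac1{\kappa u}\big)q\Big),\qquad y_2=\rho\sqrt{e_S(y_0)}\,\big(\kappa^{-1/2},u^{1/2}\big),
$$

and $y_t=y_0$ for $t\ge3$. This is a valid first-order method, because the gradients $y_0$ and $y_1$ span $\mathbb R^2$.

*The run.* We have $e_S(y_0)\ge\kappa p^2/2\ge\kappa e(y_0)/2$. Moreover,

$$
e_S(y_1)\le q^2/2\le e_S(y_0)/\kappa\le\rho\, e_S(y_0),\qquad e_S(y_2)=\rho^2e_S(y_0).
$$

So $y_1$ and $y_2$ are accepted, while $y_3$ is rejected because $c\rho^3<1$. The error at the restart point satisfies

$$
e(y_2)\ge\tfrac12\rho^2u\,e_S(y_0)\ge\frac{\kappa}{4}\cdot\frac Mm\cdot\rho^2e(y_0).
$$

If the next sketch is exceptional, it exchanges the two coordinates, and $y_2$ is again a starting point with $|p|\ge|q|>0$. Start from $x_0=(1,1)$ and multiply the last inequality over the $K-2$ sizes $m=1,2,4,\dots,M$. This gives the claim. ∎

#### 4.1.2. Proof of Theorem 4.2

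Number the sketches as in Section 3.1. By (2.1), we have $\|C_{S_0}-I_d\|_2\le\sqrt\rho$ with probability at least $1-\delta$, and we assume this holds. Nesting gives $H_{S_k}\preceq2H_{S_{k-1}}$, and hence $H_{S_k}\preceq2^{k+1}H$. Inverting these inequalities yields

$$
e_{S_{k-1}}\le2e_{S_k},\qquad e\le2^{k+1}e_{S_k}.
$$

We claim that a run started with $S_k$, from any $x_0$, rejects at most $k$ times and satisfies

$$
e(x_t)\le2\alpha(2c)^k\phi^te_{S_k}(x_0).
$$

For $k=0$, this follows from the base case in Section 3.1, which only uses $\rho<1$, and from $e\le2e_{S_0}$.

For $k\ge1$, the iterates before the first rejection satisfy $e(x_t)\le2^{k+1}c\,\phi^te_{S_k}(x_0)$, which is within the claimed bound. If a first rejection occurs at $x_\tau$, then

$$
e_{S_{k-1}}(x_\tau)\le2e_{S_k}(x_\tau)\le2c\,\phi^\tau e_{S_k}(x_0),
$$

and the induction hypothesis applied from $x_\tau$ proves the claim.

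Finally, take $k=K$ and use (2.3). The bound on $m_t$ follows as in Section 3.1. ∎

## References

[1] J. Lacotte and M. Pilanci, *Fast convex quadratic optimization solvers with adaptive sketching-based preconditioners*, arXiv:2104.14101, 2021.

[2] J. Lacotte and M. Pilanci, *Effective dimension adaptive sketching methods for faster regularized least-squares optimization*, NeurIPS 2020, arXiv:2006.05874.

[3] J. Lacotte, Y. Wang and M. Pilanci, *Adaptive Newton sketch: Linear-time optimization with quadratic convergence and effective Hessian dimensionality*, ICML 2021, PMLR 139, pp. 5926–5936.

[4] M. Pilanci and M. J. Wainwright, *Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares*, J. Mach. Learn. Res., 17 (2016), pp. 1–38.

[5] Z. Frangella, J. A. Tropp and M. Udell, *Randomized Nyström preconditioning*, arXiv:2110.02820, 2021.

[6] S. Zhao, Z. Frangella and M. Udell, *NysADMM: Faster composite convex optimization via low-rank approximation*, arXiv:2202.11599, 2022.

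[7] J. E. Huh, C. Cartis and Y. Nakatsukasa, *Adaptive LSQR preconditioning from one small sketch*, arXiv:2604.05065, 2026.

[8] R. Wang, Y. Ouyang and W. Xu, *Iterative double sketching for faster least-squares optimization*, ICML 2022, PMLR 162, pp. 22935–22963.

[9] G.-Y. Chen, D.-Y. Xie, X. Yang and Z.-H. Zheng, *Sequential preconditioned conjugate gradient method for linear statistical models*, arXiv:2607.25272, 2026.
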